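# Beyond One Success: Conformal Calibration under Covariate Shift from Logarithmically Many Regeneration Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, conformal thresholds are calibrated with estimated density ratios and estimated conditional score distributions. Doubly propagated calibration (DPC) refits these nuisances many times and reports the union of the resulting sets. If each run is accurate with probability $p$, its guarantee needs about $1/p$ runs and bounds coverage only from below. We propose span calibration (SC), which regresses on all the fits at once and does not need any of them to be accurate. For subsampled linear learners, and for other regeneration laws with Gaussian-type concentration, $O(\log(1/p))$ runs suffice in any dimension. For Gaussian laws the leading constant is 2, and polylogarithmic counts hold for log-concave laws and for polynomial learners of controlled variance. The coverage bound is two-sided and nonasymptotic, keeps the doubly robust product, and allows unbounded weights. For arbitrary learners it holds with about $1/p$ runs, and no method can use substantially fewer. For Gaussian regeneration, our run count is optimal among all methods up to a factor $\log\log(1/p)$.

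## 1 Introduction

Conformal prediction uses held-out scores to choose the size of a prediction set, and it is valid when calibration and test points are exchangeable (Vovk et al., 2005). Covariate shift breaks exchangeability. Reweighting by the density ratio restores validity (Tibshirani et al., 2019), but the error of an estimated ratio enters coverage at first order, also after clipping (Wang and Goel, 2026). Doubly robust prediction reduces this to a product of two nuisance errors (Yang et al., 2024).

A single pair of fits may still be poor, so one can generate many. Existing methods use them in two ways. *Union methods* compute one answer per run and merge the answers (Guo, 2023; Heng et al., 2026), possibly after filtering (Zheng et al., 2025). DPC (Anonymous, 2027) is the conformal version and is the closest work to ours. *Aggregation methods* use validation data to compete with the best fit in the list (Aradillas Fernandez et al., 2026). Both kinds of guarantee are useful only once an accurate run has occurred, which takes about $1/p$ runs. For a high-dimensional nuisance, $p$ can be exponentially small.

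We show that this wait is often unnecessary. For broad classes of regeneration laws, *the linear span of $O(\log(1/p))$ runs is as accurate, up to a factor of two, as the best of $1/p$ runs*. SC turns the accuracy of the span into a two-sided coverage bound.

Several ingredients are known. Fitted weights were used as regressors by Bang and Robins (2005), and multiply robust estimators combine several fits (Han and Wang, 2013; Chan and Yam, 2014). Projecting on a working space leaves a product of approximation errors (Donald and Newey, 1994; Chernozhukov and Shi, 2026), and Gu (2026) treats general function classes. Our geometric proofs use the inequality of Gordon (1988) and the small-ball method of Mendelson (2015). Related arguments appear for random features (Bach, 2017) and random training subspaces (Larsen et al., 2022). Our contribution is to derive the accuracy of the span from the per-run success probability, to transfer it to coverage without conditions on the Gram matrix of the fits, and to prove lower bounds on the number of runs.

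## 2 Notation and Background

Let $P$ and $Q$ be the source and target covariate laws, and let $\|\cdot\|$ be the $L_2(P)$ norm. A fixed score $R$ defines the sets $\mathcal C_\theta(x)=\{y:R(x,y)\le\theta\}$. Write
$$w^\star=dQ/dP,\qquad m^\star(\theta,x)=\mathbb P\{R(X,Y)\le\theta\mid X=x\},\qquad F(\theta)=\mathbb E_Q\,m^\star(\theta,X).$$
Thus $F(\theta)$ is the target coverage of $\mathcal C_\theta$. Thresholds lie on a grid $\theta_1<\dots<\theta_G$, with $\theta_0=-\infty$ and $\theta_{G+1}=\infty$.

The calibration data are $n$ labeled source points and $n$ unlabeled target points. Run $j=1,\dots,M$ produces fits $(\hat w_j,\hat m_j)$ from separate fitting data. All statements are conditional on the fitting data.

**Assumption 2.1.** The law of $Y$ given $X$ is common to both domains, $Q\ll P$, and $w^\star\in L_2(P)$. The calibration points are independent. The runs are i.i.d. and independent of the calibration data, and their fits lie in $L_2(P)$.

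We measure overlap by
$$\kappa(t)=\inf_{B\ge1}\big\{Bt+\|(w^\star-B)_+\|\big\}.$$
Always $\kappa(t)\to0$ as $t\to0$. If $w^\star\le W$, then $\kappa(t)\le Wt$.

### 2.1 Doubly Robust Prediction (DRP)

DRP estimates $F(\theta)$ by the sample version of
$$\mathbb E_P[\hat w(X)\{m^\star(\theta,X)-\hat m(\theta,X)\}]+\mathbb E_Q\,\hat m(\theta,X).\tag{1}$$
The difference between (1) and $F(\theta)$ is the population *transport discrepancy*. Its absolute value is at most $\|\hat w-w^\star\|\,\|\hat m(\theta,\cdot)-m^\star(\theta,\cdot)\|$.

### 2.2 Doubly Propagated Calibration (DPC)

DPC tilts each $\hat w_j$ to balance features built from $\hat m_j$, computes a DRP threshold for each run, and reports the largest. Suppose the weights are bounded and each run has empirical transport discrepancy at most $\varepsilon$ with probability at least $p$. Under its regularity conditions, Theorem 3.1 of Anonymous (2027) gives, for fixed $\eta>0$,
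$$\mathbb P\{F(\hat\theta_{\rm DPC})<1-\alpha-\varepsilon-\eta\}\le e^{-Mp}+o(1).\tag{2}$$
Corollary A.1 there makes the tolerance explicit when success means $L_2$ errors at most $\varepsilon_w$ and $\varepsilon_m$. With true and fitted weights bounded by $W$, it is
$$\varepsilon=\varepsilon_w\varepsilon_m+O\big(W\sqrt{\log(Mn)/n}\big).\tag{3}$$
We use this $L_2$ form of success, stated in population norms for the untilted fits.

**Condition 2.1.** For some $\varepsilon_w,\varepsilon_m>0$ and $p\in(0,1]$, and for every grid point $\theta$,
$$\mathbb P\{\|\hat w_1-w^\star\|\le\varepsilon_w\}\ge p,\qquad \mathbb P\{\|\hat m_1(\theta,\cdot)-m^\star(\theta,\cdot)\|\le\varepsilon_m\}\ge p.$$

These events need not occur in the same run. Section 4.3 shows that a small transport discrepancy alone cannot support a two-sided guarantee.

## 3 The Proposed Approach: Span Calibration (SC)

SC treats the regenerated fits as regressors (Section 3.1), estimates coverage by sequential least squares (Section 3.2), and locates the threshold by bisection (Section 3.3). For a failure level $\delta\in(0,1)$, let
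$$H=\lceil\log_2(G+1)\rceil,\qquad J=\text{the least odd integer}\ge8\log(2H/\delta),\qquad k=\lfloor n/(2J)\rfloor.$$
We assume $k\ge1$.

### 3.1 Step 1: Form the Span of the Runs

At threshold $\theta$, put
$$V_\theta=\operatorname{span}\{\hat w_1,\dots,\hat w_M,\ \hat m_1(\theta,\cdot),\dots,\hat m_M(\theta,\cdot)\}.$$
Coefficients may be negative. This lets SC extrapolate to functions that a single run would rarely reach.

### 3.2 Step 2: Estimate Coverage by Sequential Regression

Form $J$ disjoint blocks. Each holds source points $(X_i,Y_i)_{i\le2k}$ and target points $X'_{k+1},\dots,X'_{2k}$. Within a block, set $Z_i=\mathbf 1\{R(X_i,Y_i)\le\theta\}$.

Regress $(Z_1,\dots,Z_{t-1},0)$ on $V_\theta$ by least squares at the design $(X_1,\dots,X_{t-1},x)$, and let $\hat\mu_t(x)$ be the last fitted value. This is the unregularized predictor of Vovk (2001) and Azoury and Warmuth (2001). It is well defined even when the fits are collinear. The block estimate is
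$$\tilde F(\theta)=\frac1k\sum_{t=k+1}^{2k}\hat\mu_t(X'_t).\tag{4}$$
Let $\hat F(\theta)$ be the median of the $J$ block estimates.

### 3.3 Step 3: Select the Threshold by Bisection

The function $\hat F$ need not be monotone. Bisection is still valid, and it needs $\hat F$ to be accurate at only $2H$ fixed thresholds.

**Algorithm 1 (Span Calibration).**

1. Generate $M$ runs and form the $J$ blocks. Set $\ell=0$ and $u=G+1$.
2. While $u-\ell>1$, put $i=\lfloor(\ell+u)/2\rfloor$ and compute $\hat F(\theta_i)$. If $\hat F(\theta_i)\ge1-\alpha$, set $u=i$. Otherwise set $\ell=i$.
3. Return $\mathcal C_{\hat\theta}$ with $\hat\theta=\theta_u$. Write $\hat\theta^-=\theta_{u-1}$.

The algorithm does not use $p$, $\varepsilon_w$, $\varepsilon_m$ or a bound on the weights.

Call a random fit *$K$-concentrated* if it is an affine image of a random vector $\xi$ with mean zero and identity covariance such that
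$$\mathbb P\{|\varphi(\xi)-\mathbb E\varphi(\xi)|\ge t\}\le2e^{-t^2/K^2}\tag{5}$$
for all $t>0$ and all convex 1-Lipschitz $\varphi$. Subsampled linear learners have this property (Section 4.1). In rows (b)–(e) below, each fit ranges over a finite-dimensional function space, whose dimension does not enter the result.

**Theorem 3.1.** *Suppose Assumption 2.1 and Condition 2.1 hold, and put $L=\log(e/p)$. Suppose $M$ and the laws of $\hat w_1$ and of each $\hat m_1(\theta,\cdot)$ satisfy one row of the following table.*

| | Law of each fit | Number of runs | $\pi_M$ |
|---|---|---|---|
| (a) | arbitrary | any | $(1-p)^M$ |
| (b) | Gaussian | $M\ge3+2\log(1/p)$ | $\exp\{-\frac12(\sqrt{M-3}-\sqrt{2\log(1/p)})^2\}$ |
| (c) | $K$-concentrated | $M\ge C_KL$ | $e^{-M/C_K}$ |
| (d) | log-concave | $M\ge CL^2$ | $e^{-M/C}$ |
| (e) | polynomial of degree at most $\nu$ in independent Bernoulli$(\rho)$ subsampling indicators | $M\ge C_{\rho,\nu}(1+v)L^\nu$ | $e^{-M/C_{\rho,\nu}}$ |

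*The constants depend only on their subscripts. In (e), $v$ bounds $\mathbb E\|f-\mathbb Ef\|^2/\varepsilon^2$ for each fit $f$ and its accuracy $\varepsilon\in\{\varepsilon_w,\varepsilon_m\}$. Then, with probability at least $1-\delta-(2H+1)\pi_M$,*
$$F(\hat\theta)\ge1-\alpha-\varepsilon_n\qquad\text{and}\qquad F(\hat\theta^-)\le1-\alpha+\varepsilon_n,\tag{6}$$
*where*
$$\varepsilon_n=16\,\varepsilon_w\varepsilon_m+48\,\kappa\Big(\frac1{\sqrt k}+\frac{2M}k\Big).\tag{7}$$
*In (a) and (b), 16 may be replaced by 4. If the events of Condition 2.1 hold jointly with probability at least $p$, the failure probability in (a) is at most $\delta+(1-p)^M$.*

The proof is in Appendices A and B. The theorem improves (2) and (3) in three ways.

- **Runs.** Rows (b) and (c) replace $1/p$ by $\log(1/p)$. For $p=10^{-6}$, row (b) gives $\pi_M\le0.01$ with 72 runs, whereas $e^{-Mp}\le0.01$ needs 4.6 million.
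- **Width.** By (6), the SC set is contained in the smallest grid set whose true coverage exceeds $1-\alpha+\varepsilon_n$. The bound (2) places no limit on width.
- **Tolerance.** Neither true nor fitted weights need be bounded. For bounded $w^\star$ and fixed $\delta$, the sampling term is of order $n^{-1/2}+M/n$, up to $\log\log G$ factors. At $p=e^{-\sqrt n}$, row (c) needs $O(\sqrt n)$ runs and has sampling term $n^{-1/2}$. The bounds (2) and (3) need $e^{\sqrt n}$ runs and have sampling term $n^{-1/4}$.

For very long lists in row (a), $M/n$ can exceed the sampling term of (3). Appendix A.3 removes this loss by screening.

## 4 Analytical Studies

### 4.1 Regeneration Schemes Covered

**Subsampled linear learners.** Let the fit be $f_0+\sum_iI_if_i$, where $I_i$ indicates that fitting point $i$ is retained and the functions $f_i$ depend arbitrarily on the fitting data. Kernel, series and ridge fits have this form when their denominator or Gram matrix is computed once on the full fitting sample.

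Convex 1-Lipschitz functions of $(I_i)$ have tails $2e^{-ct^2}$ about their mean, for a universal $c>0$. This holds for independent indicators (Talagrand, 1995) and for a uniform subsample of fixed size (Adamczak et al., 2016, Theorem 3.1). At sampling rate $\rho$, the covariance of $(I_i)$ is, on its range, a multiple of the identity with factor at least $\rho(1-\rho)$. Hence row (c) applies with $K=\{c\rho(1-\rho)\}^{-1/2}$. This includes the 20% subsampling used by DPC.

**Perturbed convex learners.** Let the fit be linear in $\beta(g)=\arg\min_\beta\{\ell(\beta)-\langle g,\beta\rangle\}$, where $g$ is standard Gaussian and $\ell$ is $C^2$ with $hI\preceq\nabla^2\ell\preceq\chi hI$ for some $h>0$. The Jacobian of the nonlinear map $\beta$ lies between $(\chi h)^{-1}I$ and $h^{-1}I$. Gaussian integration by parts gives $\operatorname{Cov}(\beta)\succeq(\mathbb E\nabla\beta)^2\succeq(\chi h)^{-2}I$. The standardized $\beta$ is therefore $\chi$-Lipschitz in $g$, and row (c) applies with $K=\sqrt2\chi$.

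**Posterior draws and boosting.** Row (d) covers linear predictors drawn from any log-concave posterior. Row (e) covers $\nu$ steps of least-squares boosting or gradient descent with a fixed linear smoother on the subsample.

### 4.2 An Example Where the Union Needs Many Runs

The gap in run counts is a property of the union itself, not only of the bound (2). For $\theta\in[0,1]$ put $b(\theta)=\min(\theta,1-\theta)$, and let $\alpha<1/2$. Let $X$ be a fair sign under $P$, with $w^\star=1+x$ and $m^\star=\theta-b(\theta)x$. Then $F(\theta)=\theta-b(\theta)$.

Take $\hat m_j=\theta$ and $\hat w_j=1+t_jx$, where $t_j$ is an average of $N$ fair signs. This is a subsampled linear learner. Condition 2.1 holds with $p=2^{-N}$, $\varepsilon_m=1/2$ and every $\varepsilon_w>0$, so $O(N)$ runs make the SC tolerance vanish as $n\to\infty$.

Now run DPC with population moments and no grid. Its balance features are constant, so tilting has no effect, and (1) equals $\theta-t_jb(\theta)$. If every $t_j\le1/2$, then $\hat\theta_{\rm DPC}\le1-2\alpha/3$ and coverage is at most $1-4\alpha/3$. By Hoeffding's inequality this has probability at least $1-Me^{-N/8}\ge1-Mp^{1/6}$.

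### 4.3 Lower Bounds

A *rule* is any possibly randomized map from the runs and the calibration data to a threshold. Put $a=\min(\alpha,1-\alpha)$.

**Theorem 4.1.** *Fix $n,M\ge1$ and a rule $\hat\theta$. Each problem below has $w^\star\le2$ and continuous $F$.*

*(i) For each $p\in[0,1)$ there is a problem in which a run equals $(w^\star,m^\star)$ with probability $p$, and*
$$\mathbb P\{|F(\hat\theta)-(1-\alpha)|\ge a/2\}\ge(1-p)^M/3.$$
*Even for $p=0$, each run in this problem has zero population transport discrepancy with probability at least $1/2$.*

*(ii) Let $d=2M+1$. There is a problem with Gaussian regeneration in which Condition 2.1 holds for every $\varepsilon_w=\varepsilon_m=\varepsilon\in(0,1]$ with $p=\{\varepsilon/(3\sqrt d)\}^d$, and*
$$\mathbb P\{|F(\hat\theta)-(1-\alpha)|\ge a/(20d^2)\}\ge1/6.$$

Part (i) shows that the term $(1-p)^M$ in row (a) is unavoidable. Some structure on the regeneration law is therefore necessary for a faster run count.

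For part (ii), fix $A\ge1$ and take $\varepsilon^2=a/(40Ad^2)$. With probability at least $1/6$, the error is then at least $2A\varepsilon_w\varepsilon_m$ for every $n$, while $\log(1/p)=O(M\log(AM/a))$. So any rule that guarantees tolerance $A\varepsilon_w\varepsilon_m+o(1)$ with probability above $5/6$ needs $M\gtrsim L/\log L$.

## 5 Discussion

SC replaces the wait for one accurate run by a regression on many inaccurate ones. It gives a two-sided guarantee for every regeneration law, and it needs exponentially fewer runs for concentrated laws.

The result has limits. Rows (b)–(e) are not verified for the boosted trees used in the DPC experiments, and we report no experiments. The product in (7) has constant 4 or 16, compared with 1 in (3). If only transport success is credible, one can report $\max(\hat\theta,\hat\theta_{\rm DPC})$. This keeps both lower coverage bounds but gives up the width bound. Closing the $\log L$ gap in Theorem 4.1(ii) remains open.

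## A Theory for Span Calibration

### A.1 Accuracy of the Span

Let $f,f_1,\dots,f_M$ be i.i.d. in a finite-dimensional Euclidean space, with mean $\bar f$ and covariance $\Sigma$. Fix a point $f^\star$ and $\varepsilon>0$ with $\mathbb P\{\|f-f^\star\|\le\varepsilon\}\ge p>0$. Put
$$d_M=\operatorname{dist}\big(f^\star,\operatorname{span}\{f_1,\dots,f_M\}\big).$$
For $q\ge2$, let $K_q\ge1$ be the least constant such that, for all $u$,
$$(\mathbb E|\langle u,f-\bar f\rangle|^q)^{1/q}\le K_q\langle u,\Sigma u\rangle^{1/2}.$$
These constants are finite for every deterministic learner applied to a random subsample.

**Theorem A.1.** *Suppose $K_4,K_q<\infty$. Put $r=1+p^{-1/q}K_q$, $\lambda=\varepsilon^2/r^2$ and $\mathcal N=\operatorname{tr}\{\Sigma(\Sigma+\lambda I)^{-1}\}$. If $M\ge800K_4^8(1+\mathcal N)$, then*
$$\mathbb P(d_M>2\varepsilon)\le\exp\{-M/(50K_4^8)\}.$$

For concentrated laws, the success probability itself bounds the effective dimension $\mathcal N$. This is why the next result needs no assumption on the spectrum of $\Sigma$ in rows (c) and (d).

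**Corollary A.1.** *In rows (c), (d) and (e) of Theorem 3.1, $\mathbb P(d_M>2\varepsilon)\le\pi_M$.*

For Gaussian laws the radius need not be doubled, and the leading constant is exact.

**Theorem A.2.** *If $f$ is Gaussian and $M\ge3+2\log(1/p)$, then*
$$\mathbb P(d_M>\varepsilon)\le\exp\big\{-\tfrac12\big(\sqrt{M-3}-\sqrt{2\log(1/p)}\big)^2\big\}.$$
*Conversely, let $p<1/2$ and let $z_p$ be the upper $p$-quantile of $N(0,1)$. There is a sequence of Gaussian examples whose success probability tends to $p$ and for which $\mathbb P(d_M\le\varepsilon)\to\mathbb P(\chi_M^2\ge z_p^2)$.*

Since $z_p^2\sim2\log(1/p)$ as $p\to0$, the constant 2 in this theorem cannot be lowered.

### A.2 Calibration over a Fixed Span

**Proposition A.1.** *Suppose Assumption 2.1 holds. Fix $\theta$ and a space $V$ spanned by $d$ functions in $L_2(P)$. Let $d_w$ and $d_m$ be the distances of $w^\star$ and $m^\star(\theta,\cdot)$ from $V$. The estimate (4), computed with $V$, satisfies*
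$$\mathbb E|\tilde F(\theta)-F(\theta)|\le d_wd_m+12\,\kappa\big(k^{-1/2}+d/k\big).$$

### A.3 Screening Very Long Lists

Suppose, as in (3), that $0\le\hat w_j,w^\star\le W$ and $0\le\hat m_j\le1$. Standard hold-out selection then shortens the list. On $n$ further points from each domain, keep the weight fit $f$ that minimizes the average of $f(X_i)^2-2f(X_i')$. At each $\theta$, keep the CDF fit that minimizes the average of $\{Z_i-f(X_i)\}^2$.

The excess loss of a weight fit over $w^\star$ has mean $\|f-w^\star\|^2$, magnitude at most $3W^2$, and variance at most $8W^2\|f-w^\star\|^2$. The same holds for CDF fits with $W$ replaced by 1.

Put $s^2=\log(6MH/\delta)/n$. Apply Bernstein's inequality to the weight fits and to the CDF fits at the $2H$ thresholds of Appendix B.5. With probability at least $1-\delta$, each empirical excess loss differs from its mean by at most half that mean plus $CW^2s^2$ (plus $Cs^2$ for CDF fits). Each selected fit then has squared error at most three times the smallest in its list, plus four times this additive term.

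Running SC on the two selected functions, the argument of Appendix B.5 gives row (a) with an extra failure probability $\delta$ and tolerance
$$C'\{(\varepsilon_w+Ws)(\varepsilon_m+s)+Wk^{-1/2}\}.$$
For $\varepsilon_w\le W$ and $\varepsilon_m,s\le1$, this is $O(\varepsilon_w\varepsilon_m+Ws)$. With $\delta=n^{-2}$ and $H\le n$, that is the order of (3).

## B Technical Derivations for Span Calibration

### B.1 Proof of Theorem A.1

Put $S=\mathbb E[f\otimes f]=\Sigma+\bar f\otimes\bar f$ and $s_u^2=\langle u,Su\rangle$. We first show that, with the stated probability,
$$s_u^2\le\lambda\|u\|^2\quad\text{for every }u\text{ orthogonal to }f_1,\dots,f_M.\tag{8}$$

Let $U=\{u:s_u=1,\ \lambda\|u\|^2\le1\}$. If $U$ is empty, (8) always holds. Otherwise put $\phi(t)=\min(|t|,1)$. For $u\in U$, the variable $\zeta=\langle u,f\rangle$ satisfies
$$(\mathbb E\zeta^4)^{1/4}\le|\langle u,\bar f\rangle|+K_4\langle u,\Sigma u\rangle^{1/2}\le\sqrt2K_4.$$
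Since $\zeta^2=\phi(\zeta)\max(|\zeta|,\zeta^2)$, Cauchy–Schwarz gives $1\le(1+4K_4^4)\,\mathbb E\phi(\zeta)^2$. Hence $\mathbb E\phi(\zeta)\ge c_0:=1/(5K_4^4)$.

A vector violating (8) can be rescaled to lie in $U$. So failure of (8) implies
$$\Xi:=\sup_{u\in U}\Big\{\mathbb E\phi(\langle u,f\rangle)-\frac1M\sum_j\phi(\langle u,f_j\rangle)\Big\}\ge c_0.$$

On $U$ we have $\langle u,(S+\lambda I)u\rangle\le2$. Symmetrization with fair signs $\sigma_j$, the contraction inequality and Cauchy–Schwarz give
$$\mathbb E\,\Xi\le2\,\mathbb E\sup_{u\in U}\Big\langle u,\frac1M\sum_j\sigma_jf_j\Big\rangle\le\Big[\frac8M\operatorname{tr}\{S(S+\lambda I)^{-1}\}\Big]^{1/2}.$$
Because $S\succeq\Sigma$ and $S\succeq\bar f\otimes\bar f$, the trace is at most $\mathcal N+1$. Thus $\mathbb E\,\Xi\le c_0/2$. Changing one $f_j$ changes $\Xi$ by at most $1/M$, so McDiarmid's inequality gives $\mathbb P(\Xi\ge c_0)\le e^{-Mc_0^2/2}$. This is the stated probability.

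Now let $\mathcal S=\{\|f-f^\star\|\le\varepsilon\}$. For every fixed unit vector $u$, Hölder's inequality gives
$$\langle u,f^\star\rangle\le\varepsilon+\langle u,\bar f\rangle+\mathbb E[\langle u,f-\bar f\rangle\mid\mathcal S]\le\varepsilon+(1+p^{-1/q}K_q)s_u=\varepsilon+rs_u.$$
If $d_M>0$, then $d_M=\langle u,f^\star\rangle$ for a unit vector $u$ orthogonal to all $f_j$. Under (8), $d_M\le\varepsilon+r\sqrt\lambda=2\varepsilon$. □

### B.2 Proof of Corollary A.1

Take $q=2L$, so that $r\le1+\sqrt e\,K_q$. Put $T=(\Sigma+\lambda I)^{-1/2}$. Then $T\Sigma T\preceq I$ and $\mathcal N=\mathbb E\|T(f-\bar f)\|^2$. Since $\|T\|_{\rm op}\le\lambda^{-1/2}=r/\varepsilon$,
$$\mathbb P\{\|T(f-f^\star)\|\le r\}\ge p.\tag{9}$$
By Theorem A.1, it suffices to bound $K_4$ and $\mathcal N$ in each row.

*Row (c).* Applying (5) to linear functions gives $K_q\le CK\sqrt q$ for all $q\ge2$, so $r\le C_K\sqrt L$. Write $f=\bar f+A\xi$, where $AA^*=\Sigma$. The function $\varphi(\xi)=\|T(\bar f+A\xi-f^\star)\|$ is convex, and it is 1-Lipschitz because $\|TA\|_{\rm op}\le1$. By (5) and (9), $\mathbb E\varphi\le r+K\sqrt{\log(2/p)}$. Integrating (5) gives $\operatorname{Var}\varphi\le2K^2$. Therefore $\mathcal N\le\mathbb E\varphi^2\le C_KL$.

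*Row (d).* Borell's lemma gives $K_q\le Cq$, so $r\le CL$. Theorem 1.1 and Remark 1.3 of Guédon and Milman (2011) imply that, for isotropic log-concave $\xi$ and a nonzero square matrix $A$,
$$\mathbb P\{|A\xi|\le\|A\|_{\rm HS}/2\}\le C\exp\{-c\|A\|_{\rm HS}/\|A\|_{\rm op}\}.$$
The vector $T(f_1-f_2)/\sqrt2$ is centered and log-concave. It therefore has the form $A\xi$ with $\|A\|_{\rm HS}^2=\mathcal N$ and $\|A\|_{\rm op}\le1$. By (9), its norm is at most $\sqrt2r$ with probability at least $p^2$. So either $\mathcal N\le8r^2$ or $p^2\le Ce^{-c\sqrt{\mathcal N}}$. In both cases $\mathcal N\le C'L^2$.

*Row (e).* Put $\rho_0=\min(\rho,1-\rho)$. For a real polynomial of degree at most $\nu$ in the indicators, the $L_q$ norm is at most $(q/\rho_0)^{\nu/2}$ times the $L_2$ norm (O'Donnell, 2014, Chapter 10). Hence $K_q\le(q/\rho_0)^{\nu/2}$, and $\mathcal N\le\operatorname{tr}(\Sigma)/\lambda\le vr^2\le C_{\rho,\nu}vL^\nu$. □

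### B.3 Proof of Theorem A.2

We use Gordon's comparison inequality in expectation form (Gordon, 1988; see Thrampoulidis et al., 2015, for the version with an offset). Let $\Gamma\in\mathbb R^{d\times(M-1)}$, $g'\in\mathbb R^d$ and $h\in\mathbb R^{M-1}$ have independent standard normal entries. For continuous $\psi$,
$$\mathbb E\min_{|u|=1}\{|\Gamma^{\mathsf T}u|+\psi(u)\}\ge\mathbb E|h|+\mathbb E\min_{|u|=1}\{\langle g',u\rangle+\psi(u)\}.\tag{10}$$

Write $f_j=\bar f+Ag_j$ with $g_j\sim N(0,I_d)$. The set $\{x:\|\bar f+Ax-f^\star\|\le\varepsilon\}$ is closed and convex, and has Gaussian measure at least $p$. Fix $p'\in(0,p)$. Let $\mathcal K$ be a compact convex subset of measure at least $p'$, with support function $h_{\mathcal K}$. If the affine hull of $g_1,\dots,g_M$ meets $\mathcal K$, then $d_M\le\varepsilon$.

Multiply the matrix $[g_1,\dots,g_M]$ on the right by an orthogonal matrix with first column $M^{-1/2}\mathbf 1$. The product is $[z,\Gamma]$, with independent standard normal entries. The affine hull is $\{z/\sqrt M+\Gamma c:c\in\mathbb R^{M-1}\}$.

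Put $\gamma=\sqrt{1-1/M}$. If the hull misses $\mathcal K$, so does its compact convex part with $|c|\le\gamma$. Strict separation then gives
$$\Phi:=\min_{|u|=1}\big\{\gamma|\Gamma^{\mathsf T}u|+h_{\mathcal K}(u)-\langle u,z\rangle/\sqrt M\big\}<0.$$

Define $\Delta(x)=\max_{|u|=1}\{\langle u,x\rangle-h_{\mathcal K}(u)\}$. This function is 1-Lipschitz and is nonpositive on $\mathcal K$. For $g\sim N(0,I_d)$, Gaussian concentration therefore forces $\mathbb E\Delta(g)\le\sqrt{2\log(1/p')}$.

Apply (10) conditionally on $z$, and note that $z/\sqrt M-\gamma g'\sim N(0,I_d)$. This gives $\mathbb E\Phi\ge\gamma\,\mathbb E|h|-\mathbb E\Delta(g)$. The standard bound $\mathbb E|h|\ge(M-1)/\sqrt M$ gives $\gamma\,\mathbb E|h|\ge(M-1)^{3/2}/M\ge\sqrt{M-3}$. Hence
$$\mathbb E\Phi\ge\sqrt{M-3}-\sqrt{2\log(1/p')}.$$
Since $\gamma^2+1/M=1$, $\Phi$ is 1-Lipschitz in $(z,\Gamma)$. Thus $\mathbb P(\Phi<0)\le\exp\{-(\mathbb E\Phi)_+^2/2\}$. Letting $p'\uparrow p$ proves the upper bound.

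For the converse, take $f\sim N(0,I_d)$, $f^\star=(d/z_p)e_1$ and $\varepsilon^2=d^2/z_p^2-d$, and let $d\to\infty$. Success is the event $\langle f,e_1\rangle\ge z_p(1+|f|^2/d)/2$, whose probability tends to $p$. The squared length $\beta$ of the projection of $e_1$ on the span has law $\mathrm{Beta}(M/2,(d-M)/2)$. We have $d_M\le\varepsilon$ exactly when $d\beta\ge z_p^2$, and $d\beta$ converges in law to $\chi^2_M$. □

### B.4 Proof of Proposition A.1

The proof pairs a forward martingale with a reverse one, a device we take from Aden-Ali et al. (2023). Write $w=w^\star$ and $m=m^\star(\theta,\cdot)$. Fix $B\ge1$ and put $\tau=\|(w-B)_+\|$.

Let $\Pi_t$ be the orthogonal projection of $\mathbb R^t$ on $\{(f(X_1),\dots,f(X_t)):f\in V\}$, and let $D_t$ be its diagonal part. Let $\mathbf Z$, $\mathbf w$ and $\mathbf m$ be the vectors of $Z_i$, $w(X_i)$ and $m(X_i)$ for $i\le t$. By definition,
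$$\hat\mu_t(X_t)=[(\Pi_t-D_t)\mathbf Z]_t,\qquad e_t:=Z_t-\hat\mu_t(X_t)=[(I-\Pi_t+D_t)\mathbf Z]_t.$$
Both $\Pi_t$ and $D_t$ lie between $0$ and $I$, so $\|\Pi_t-D_t\|_{\rm op}\le1$. The coordinates of $(\Pi_t-D_t)\mathbf Z$ are exchangeable, and $|\mathbf Z|^2\le t$. Hence
$$\mathbb E\hat\mu_t(X_t)^2\le1,\qquad\mathbb Ee_t^2\le4.\tag{11}$$

Let $\mathcal F_t$ be generated by the first $t$ source pairs. Let $\mathcal G_t$ be generated by their symmetric functions and by all later source pairs. Put $U_t=w(X_t)e_t$ and $Q\hat\mu_t=\int\hat\mu_t\,dQ$. Change of measure gives $\mathbb E[U_t\mid\mathcal F_{t-1}]=F(\theta)-Q\hat\mu_t$. Therefore $\tilde F(\theta)-F(\theta)=T_1+T_2-T_3-T_4$, where the sums below run over $k<t\le2k$:
$$T_1=\frac1k\sum\{\hat\mu_t(X_t')-Q\hat\mu_t\},\qquad T_2=\frac1k\sum\{U_t-\mathbb E[U_t\mid\mathcal F_{t-1}]\},$$
$$T_3=\frac1k\sum\{U_t-\mathbb E[U_t\mid\mathcal G_t]\},\qquad T_4=\frac1k\sum\mathbb E[U_t\mid\mathcal G_t].$$

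*The target term.* Given the source data, the summands of $T_1$ are independent and centered. Since $w>0$ $Q$-almost surely, we may split $\hat\mu_t$ as $\hat\mu_t(w\wedge B)/w+\hat\mu_t(w-B)_+/w$. Evaluate both parts at $X'_t$ and use change of measure and (11). The first part has second moment at most $B$, and the second has first absolute moment at most $\tau$. Hence $\mathbb E|T_1|\le B/\sqrt k+2\tau$.

*The martingale terms.* Split $U_t=(w\wedge B)(X_t)e_t+(w-B)_+(X_t)e_t$. By (11), the first part has $L_2$ norm at most $2B$, and the second has $L_1$ norm at most $2\tau$.

Each part is $\mathcal F_t$-measurable. Each is also symmetric in the first $t-1$ pairs, and so is $\mathcal G_{t-1}$-measurable. The fields $\mathcal F_t$ increase and the fields $\mathcal G_t$ decrease. The centered first parts are therefore orthogonal across $t$, both in $T_2$ and in $T_3$. So each of $\mathbb E|T_2|$ and $\mathbb E|T_3|$ is at most $2B/\sqrt k+4\tau$.

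*The bias term.* Averaging over permutations of the first $t$ pairs gives
$$\mathbb E[U_t\mid\mathcal G_t]=\frac1t\mathbf w^{\mathsf T}(I-\Pi_t)\mathbf m+\frac1t\mathbf w^{\mathsf T}(I-\Pi_t)(\mathbf Z-\mathbf m)+\frac1t\mathbf w^{\mathsf T}D_t\mathbf Z.$$

- Comparison with the best approximants in $V$ gives $\mathbb E|(I-\Pi_t)\mathbf w|^2\le td_w^2$ and $\mathbb E|(I-\Pi_t)\mathbf m|^2\le td_m^2$. Since $I-\Pi_t$ is a projection, the first term has $L_1$ norm at most $d_wd_m$.
- Given the covariates, the second term is centered with variance at most $|\mathbf w|^2/(4t^2)$. Its $L_1$ norm is at most $\|w\|/(2\sqrt t)\le B/(2\sqrt k)+\tau/2$.
- The entries of $D_t$ lie in $[0,1]$ and sum to at most $d$. The third term thus has $L_1$ norm at most $Bd/k+\tau$.

Adding these bounds,
$$\mathbb E|\tilde F(\theta)-F(\theta)|\le d_wd_m+5.5\,B/\sqrt k+Bd/k+11.5\,\tau.$$
Taking the infimum over $B$ proves the claim. □

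### B.5 Proof of Theorem 3.1

Let $i_-$ be the least $i\ge1$ with $F(\theta_i)\ge1-\alpha-\varepsilon_n$. Let $i_+$ be the least $i\ge1$ with $F(\theta_i)>1-\alpha+\varepsilon_n$, or $G+1$ if there is none. Then (6) holds whenever the output index $u$ satisfies $i_-\le u\le i_+$.

The possible outputs are the leaves of a fixed binary search tree of depth at most $H$. Let $\mathcal T$ be the set of thresholds queried on the paths to $i_-$ and $i_+$. This set is deterministic and has at most $2H$ elements.

If $u<i_-$, the paths to $u$ and $i_-$ separate at a node $i$ with $u\le i<i_-$. There $\hat F(\theta_i)\ge1-\alpha$, while $F(\theta_i)<1-\alpha-\varepsilon_n$. If $u>i_+$, the paths to $u$ and $i_+$ separate at a node $i$ with $i_+\le i<u$. There $\hat F(\theta_i)<1-\alpha$, while $F(\theta_i)>1-\alpha+\varepsilon_n$. So (6) holds if $|\hat F-F|\le\varepsilon_n$ on $\mathcal T$.

Let $\mathcal E$ be the event that $w^\star$ is within $2\varepsilon_w$ of the span of the $\hat w_j$ and, for each $\theta\in\mathcal T$, $m^\star(\theta,\cdot)$ is within $2\varepsilon_m$ of the span of the $\hat m_j(\theta,\cdot)$. A union bound gives $\mathbb P(\mathcal E^c)\le(2H+1)\pi_M$. This uses independence of the runs in row (a), Theorem A.2 in row (b), and Corollary A.1 in the other rows.

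In rows (a) and (b) the radii need not be doubled, which gives the constant 4. Under joint success, one successful run implies $\mathcal E$, so $\mathbb P(\mathcal E^c)\le(1-p)^M$.

Condition on runs in $\mathcal E$ and fix $\theta\in\mathcal T$. Proposition A.1 with $d=2M$ bounds the mean absolute error of each block by $\varepsilon_n/4$. By Markov's inequality, each block errs by more than $\varepsilon_n$ with probability at most $1/4$. The blocks are independent, so by Hoeffding's inequality the median errs by more than $\varepsilon_n$ with probability at most $e^{-J/8}\le\delta/(2H)$. A union bound over $\mathcal T$ completes the proof. □

## C Technical Derivations for the Lower Bounds

Both constructions hide the nuisances in many small cells, as is usual in structure-agnostic lower bounds (Balakrishnan et al., 2023). Scores lie in $[0,1]$, so we may clip $\hat\theta$ to that interval. For $|c|\le1$, the function $\theta+c\,b(\theta)$ is a continuous CDF.

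Under $P$, let $X=(I,\sigma,o)$ have independent coordinates, with $I$ uniform on $\{1,\dots,\Lambda\}$ and $\sigma,o$ fair signs. Cell $i$ carries a hidden value $\zeta_i$, and we put $\phi(X)=\sigma\zeta_I$.

In both constructions $I$ is also uniform under $Q$, and the law of an observation given $I=i$ is affine in $\zeta_i$. The event $\mathcal D$ that all $2n$ observed cells are distinct has probability at least $1-2n^2/\Lambda$. It is independent of the hidden values and the runs. On $\mathcal D$, averaging the law of the data over conditionally independent $\zeta_i$ replaces each $\zeta_i$ by its conditional mean.

We bound the failure probability on average over a random problem. Some fixed problem then attains the bound.

### C.1 Proof of Theorem 4.1(i)

Let $\omega$ and the $\zeta_i$ be independent fair signs, and set
$$w^\star=1+\phi,\qquad m^\star=\theta+b(\theta)(\omega\phi+o)/2.$$
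Then $F(\theta)=\theta+\omega b(\theta)/2$.

A run returns $(w^\star,m^\star)$ with probability $p$. Otherwise it returns the decoy $(1+\omega'o,\ \theta)$, where $\omega'$ is a fresh fair sign. For a decoy, (1) equals $\theta+\omega'b(\theta)/2$. Its transport discrepancy therefore vanishes when $\omega'=\omega$.

Given that $\mathcal D$ holds and all runs are decoys, the observations are independent of $\omega$. Since $b$ is 1-Lipschitz and $b(1-\alpha)=a$, every $\theta\in[0,1]$ satisfies
$$\max_{\omega=\pm1}|\theta+\omega b(\theta)/2-(1-\alpha)|=|\theta-(1-\alpha)|+b(\theta)/2\ge a/2.$$
The failure probability is thus at least $\frac12(1-p)^M(1-2n^2/\Lambda)$. Take $\Lambda=6n^2$. □

### C.2 Proof of Theorem 4.1(ii)

Let $u$, $v$ and the $\zeta_i$ be independent and uniform on the unit sphere of $\mathbb R^d$. With independent $g_j,g_j'\sim N(0,I_d)$, set
$$w^\star=1+\langle u,\phi\rangle,\qquad m^\star=\theta+b(\theta)\langle v,\phi\rangle,$$
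$$\hat w_j=1+\langle g_j,\phi\rangle,\qquad\hat m_j=\theta+b(\theta)\langle g_j',\phi\rangle.$$

*Success probability.* The two errors are at most $|g_j-u|$ and $|g_j'-v|$. An $\varepsilon$-ball about a unit vector contains a cube of side $2\varepsilon/\sqrt d$, on which the Gaussian density is at least $(2\pi)^{-d/2}e^{-2}$. Since $d\ge3$, each success probability is at least $\{\varepsilon/(3\sqrt d)\}^d$.

*What the rule can learn.* The $2M$ Gaussian vectors almost surely span a hyperplane. Let $e$ be its unit normal and $\Pi$ the projection on it. Reveal the Gaussian vectors, $u$, $\Pi v$ and all $\Pi\zeta_i$. This information determines the runs.

Given this information and $v$, the $\zeta_i$ are independent with means $\Pi\zeta_i$. On $\mathcal D$, the law of the calibration data therefore depends on $v$ only through $\Pi v$. So the two values $v_\pm=\Pi v\pm|\langle v,e\rangle|e$ remain equally likely.

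*Separation.* Put $F_v(\theta)=\theta+b(\theta)\langle u,v\rangle/d$ and $\eta=\max_\pm|F_{v_\pm}(\hat\theta)-(1-\alpha)|$. We have $\min(F_v,1-F_v)\le2b$, so $\eta\le a/2$ implies $b(\hat\theta)\ge a/4$. Also
$$2\eta\ge|F_{v_+}(\hat\theta)-F_{v_-}(\hat\theta)|=2b(\hat\theta)|\langle u,e\rangle\langle v,e\rangle|/d.$$
In all cases, then, $\eta\ge a|\langle u,e\rangle\langle v,e\rangle|/(4d)$.

For $d\ge3$, a coordinate of a uniform unit vector has density at most $\sqrt{d/(2\pi)}$. Hence $|\langle u,e\rangle|$ and $|\langle v,e\rangle|$ both exceed $1/(2\sqrt d)$ with probability at least $0.6^2$. This event is determined by the revealed information, so
$$\mathbb P\{|F_v(\hat\theta)-(1-\alpha)|\ge a/(16d^2)\}\ge0.18\,(1-2n^2/\Lambda).$$

Finally, $\sup_\theta|F(\theta)-F_v(\theta)|\le\|\Lambda^{-1}\sum_i\zeta_i\zeta_i^{\mathsf T}-I_d/d\|_{\rm op}$, which tends to zero in probability as $\Lambda\to\infty$. For large $\Lambda$, the true coverage error is therefore at least $a/(20d^2)$ with probability at least $1/6$. □
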